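\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Rb}{\overline{\mathbb R}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\Is}{\mathcal I_*}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathrm E}

\title{Minimax Variance for Scale,\\ and for Location without Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For location under symmetric contamination, Huber's minimax theorem identifies the
minimax asymptotic variance as the reciprocal of the least Fisher information.
For scale no such symmetry is available, and M-estimates may miss the bound by far.
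We show that the bound can nevertheless be attained. We construct an equivariant
estimate which is asymptotically normal, uniformly on the full gross error
neighborhood, and whose variance nowhere exceeds the reciprocal least information.
This holds for normal scale at all contamination levels $\eps\le1/4$, for normal
location under arbitrary asymmetric contamination at all $\eps\le0.3$, and for every
smooth location or scale model with strictly monotone likelihood ratio at small~$\eps$.
Some restriction on~$\eps$ is necessary: near $\eps=1/2$ no equivariant estimate
attains the bound, and the minimax variance is finite iff $\eps<1/2$.
\end{abstract}

\section{Motivation and Definitions}\label{sec1}

If $S$ is a scale equivariant functional and $\hat F_n$ the empirical distribution of
$n$ observations from~$F$, the accuracy of $S(\hat F_n)$ is measured by the asymptotic
variance of $\sqrt n\,\log\bigl(S(\hat F_n)/S(F)\bigr)$. For an M-estimate with
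scores~$\phi$, standardized so that $S(F)=1$, this variance is
\begin{equation}\label{V1}
   \int\phi^2\,dF\Big/\Bigl(\int x\,\phi'(x)\,F(dx)\Bigr)^2 .
\end{equation}
\citet{RR10} define Fisher information of scale, $\mathcal I_{\rm s1}(F)$, by maximizing
the reciprocal of~\eqref{V1} over test functions. They prove that it is convex and weakly
lower semicontinuous; see \citet{Ru10} for other groups.

For location, these properties are the basis of the minimax theorem of \citet{Hu64}:
the maximum likelihood estimate for the least informative distribution~$F_*$ of a
symmetric neighborhood has its largest variance at~$F_*$. Symmetry ensures that the
estimating equation has the same root throughout the neighborhood. For scale the root
moves with~$F$, and the argument covers only those~$F$ with $S(F)=S(F_*)$.

On the full $\eps$-contamination neighborhood of the normal, \citet[Sec.~5.7]{Hu81}
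obtained the saddle point for $\eps\le0.04$, by numerical calculation. Later findings
were negative, for M-estimates \citep{WW90} and for L-estimates \citep{WL92}.
For location under asymmetry, \citet{Co76} keeps the center of the distribution
symmetric, \citet{Co86} finds the maximal variance of trimmed means, and \citet{FYZ01}
optimize functions of bias and variance among M-estimates. To our knowledge, it has
remained open whether the saddle point fails because of the estimates considered
or because of the information bound itself. We show that for moderate~$\eps$ the
estimates are at fault, and that for $\eps$ near~$1/2$ the bound is.

Passing to $Y=\log|X|$, we treat scale and location together. Distributions live on
$\Rb=[-\infty,\infty]$, so that mass at $X=0$ is allowed. If $Y\sim F$, then $F_\theta$
denotes the law of $Y+\theta$. We write $\|F-F'\|$ for Kolmogorov distance.
Throughout, the ideal distribution~$G$ of~$Y$ is assumed to satisfy:
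\begin{enumerate}
\item[(G)] $G$ has a density $g>0$ on~$\R$. The function $\Lambda=-g'/g$ has a continuous
derivative $\Lambda'>0$, which is of bounded variation on each interval on which
$\Lambda$ is bounded.
\end{enumerate}
This covers normal and logistic location, and the normal, Student, Laplace, gamma,
Weibull and lognormal scale models. The full neighborhood and its shifts are
\[
  \cP:=\{(1-\eps)G+\eps H : H \text{ any distribution on }\Rb\},\qquad
  \cP_\theta:=\{F_\theta:F\in\cP\}.
\]

\begin{Def}\label{DefV}
For a sequence of shift equivariant estimates $T_n\colon\Rb^n\to\Rb$, the maximal
asymptotic variance is
\begin{equation}\label{risk}
  \sup_{M>0}\;\limsup_{n\to\infty}\;\sup_{F\in\cP}\;\inf_{c\in\R}\;
  \E_F\min\{M,\;n(T_n-c)^2\}.
\end{equation}
The minimax variance $V(\eps)$ is the infimum of~\eqref{risk} over all such sequences.
\end{Def}

\begin{Rem}
For uniformly asymptotically normal estimates, \eqref{risk} is the supremum of the
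asymptotic variances, which is Huber's criterion. The truncation, as in \citet{Ri94},
discounts the rare samples that consist mostly of outliers.

In the scale problem, $T_n=\log S_n$, and we take the ideal law of~$X$ to be symmetric or
concentrated on $(0,\infty)$. Nothing is then lost with the signs. Our estimate does not
use them, and our lower bounds, which also hold for randomized estimates, need only
distributions under which the signs are independent of~$|X|$ and keep their ideal law.
\qed\end{Rem}

We recall the least informative distribution from \citet[Secs.~4.5, 5.6]{Hu81}.
For $k>0$ let $J=(y_0,y_1):=\{|\Lambda|<k\}$, and determine $k=k(\eps)$ by
\begin{equation}\label{keq}
  G(J)+\frac{g(y_0)+g(y_1)}{k}=1+\int\Bigl(\frac{|\Lambda|}{k}-1\Bigr)_+g\,dy
  =\frac1{1-\eps}\,.
\end{equation}
Then $k$ decreases in~$\eps$, and at least one end of~$J$ is finite. Replacing $Y$ by~$-Y$
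if necessary, we assume $y_1<\infty$. Put
\begin{equation}
  \psi:=\max\{-k,\min\{k,\Lambda\}\},\qquad \psi':=\Lambda'1_J,\qquad
  \kappa:=2\psi'+k^2-\psi^2,
\end{equation}
with $\psi$ extended continuously to~$\Rb$. On~$\R$, the function $\kappa$ is nonnegative
and vanishes off~$J$. The continuous density $f_*$ with $f_*=(1-\eps)g$ on~$J$ and
$-f_*'/f_*=\psi$ defines $F_*\in\cP$. The least Fisher information on the neighborhood is
\[
  \Is:=\int\psi^2\,dF_*\,.
\]

Huber's M-estimate solves $\int\psi\,dF_{-\theta}=0$. We use instead a signed distance from
this equation,
\begin{equation}\label{Ddef}
  D(F):=2\,\operatorname{sign}\Bigl(\int\psi\,dF\Bigr)\,
  \Bigl(\,\sup_{|t|<1/k}\int\frac{t\psi}{1+t\psi}\,dF\Bigr)^{1/2}\in[-2,2].
\end{equation}
When attained, the supremum is the squared Hellinger distance from~$F$ to the finite
measures under which $\psi$ integrates to zero. Such distances, and this dual formula, are
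known from minimum Hellinger distance estimation; see \citet{Be77} and \citet{KOE13}.

\begin{Def}\label{DefT}
Let $\eps<1/2$ and $v>0$. For $0\le s\le1$ put $h_s(d):=d+s\,d^3/24$ and
\begin{equation}\label{Wdef}
   W_s(\theta,F):=\theta+\sqrt v\;h_s\bigl(D(F_{-\theta})\bigr).
\end{equation}
Let $\rho(\theta,F)$ be the Kolmogorov distance from $F$ to~$\cP_\theta$.
If $\inf_\theta\rho(\theta,F)<\frac12-\eps$, let $\theta_*(F)$ be the smallest minimizer
of $\rho(\cdot,F)$, and define
\begin{equation}\label{Tdef}
   T(F):=\int_0^1\,\min_{\theta\ge\theta_*(F)}W_s(\theta,F)\;ds\,.
\end{equation}
For all other~$F$, let $T(F)$ be the lower median.
\end{Def}

\begin{Rem}
The functional $T$ is shift equivariant. For $v=1/\Is$, $W_s$ is a nonlinear version of the
scoring step $\theta+\int\psi\,dF_{-\theta}/\Is$. For each fixed starting value~$\theta$ its
influence function has variance at most~$v$, and a minimum over~$\theta$ inherits this bound.
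Huber's variational inequality reappears as the fact that $W_s$ decreases in~$\theta$
between any two parameter values compatible with~$F$. The minimum therefore does not depend
on which of them is taken as~$\theta_*$. The average over~$s$ only serves to break ties
between minimizers, at which asymptotic normality would fail.
\qed\end{Rem}

\section{Main Results}

For $\eps<1/2$, define $\Delta=\Delta(\eps)>0$ by
\begin{equation}\label{Deltadef}
   \|G_\Delta-G\|=\eps/(1-\eps).
\end{equation}
This is the largest shift for which $\cP$ and $\cP_\Delta$ intersect. It increases from $0$
to~$\infty$, and we set $\Delta:=\infty$ for $\eps\ge1/2$. With $g_a(y)=g(y-a)$, put
\begin{equation}\label{mdef}
  m(a,b):=\frac{1-\eps}{\Is}\int\kappa\,g\,\log\frac{\max\{g_a,g_b\}}{g}\;dy\,,
  \qquad a\le0\le b\,.
\end{equation}
We call $v$ \emph{feasible} if, for some $\Delta_1>\Delta$,
\begin{equation}\label{feas}
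   v\,\Is\,e^{m(a,b)}>1\qquad\text{whenever } a<0<b,\ \ b-a\le\Delta_1\,.
\end{equation}
As $m$ is continuous, all sufficiently large $v$ are feasible.

\begin{Thm}\label{upper}
Let $0<\eps<1/2$ and let $v$ be feasible. There are uniformly bounded functions $\eta_F$,
$F\in\cP$, such that
\begin{equation}\label{etabound}
   \int\eta_F\,dF=0,\qquad \int\eta_F^2\,dF\le v,
\end{equation}
and, as $\delta\to0$,
\begin{equation}\label{frechet}
  \sup\Bigl\{\,\Bigl|T(F')-T(F)-\int\eta_F\,dF'\Bigr| :
  F\in\cP,\ \|F'-F\|\le\delta\Bigr\}=o(\delta).
\end{equation}
Consequently, $\sqrt n\,\bigl(T(\hat F_n)-T(F)\bigr)$ is asymptotically normal with mean
zero and variance $\int\eta_F^2\,dF$, uniformly on~$\cP$ in the bounded Lipschitz metric,
and $V(\eps)\le v$.
\end{Thm}

No condition is imposed on the contamination; in particular, it may have atoms.

\begin{Thm}\label{lower}
For $0<\eps<1$,
\[
   V(\eps)\ge\max\Bigl\{\frac1{\Is}\,,\;
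   \Bigl(\frac{\Delta}{2\arccos(1-\eps)}\Bigr)^2\Bigr\}.
\]
The first bound remains valid if $\cP$ in~\eqref{risk} is replaced by $\{F_*\}$.
\end{Thm}

If $v=1/\Is$ is feasible, the two theorems show that $(T,F_*)$ is a \emph{saddle point}.
The asymptotic variance of~$T$ is largest at~$F_*$, where it equals $1/\Is$, and at~$F_*$ no
equivariant estimate does better.

\begin{Thm}\label{minimax}
For every $G$ satisfying {\rm(G)} there are $0<\eps_0<\eps_1<1/2$ such that:
\begin{enumerate}
\item[i)] For $\eps\le\eps_0$, the value $v=1/\Is$ is feasible. Hence $V(\eps)=1/\Is$, and
$(T,F_*)$ is a saddle point.
\item[ii)] For $\eps\ge\eps_1$ we have $V(\eps)>1/\Is$. Moreover, $V(\eps)\,\Is\to\infty$ as
$\eps\uparrow1/2$.
\item[iii)] $V(\eps)$ is finite iff $\eps<1/2$.
\end{enumerate}
\end{Thm}

\section{Consequences for the Normal Model}

Let $\Phi$ and $\varphi$ denote the standard normal distribution function and density.
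For normal scale, $g(y)=2e^y\varphi(e^y)$, and in terms of $x$ the function $\psi$ is
$x^2-1$ clipped at~$\pm k$. Take $v=1/\Is$, and let $S$ be $\exp\{T-T(G)\}$ evaluated at the
law of $\log|X|$. This functional is scale equivariant and Fisher consistent at the normal.

\begin{Thm}\label{scale}
For normal scale and $0<\eps\le1/4$, the value $v=1/\Is$ is feasible. Thus
$\sqrt n\,\log\bigl(S(\hat F_n)/S(F)\bigr)$ is asymptotically normal with variance at most
$1/\Is$, uniformly over all $F=(1-\eps)\Phi+\eps H$, and $S$ is minimax among all scale
equivariant estimates. For $\eps\ge0.494$, we have $V(\eps)>1/\Is$.
\end{Thm}

For location, replace $T(F)$ by $\frac12\bigl(T(F)-T(F^-)\bigr)$, where $F^-$ is the law
of~$-Y$. Since $\cP$ is invariant under reflection, \eqref{etabound} and~\eqref{frechet} are
preserved. The new functional assigns to each symmetric $F\in\cP$ its center.

\begin{Thm}\label{location}
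For normal location and $0<\eps\le0.3$, the value $v=1/\Is$ is feasible. Thus the minimax
variance under arbitrary contamination equals Huber's minimax variance under symmetric
contamination, and one estimate is minimax in both problems.
\end{Thm}

\begin{Rem}
These results are out of reach of M-estimates. By the equality case of Cauchy--Schwarz, an
M-estimate with continuous scores and variance $1/\Is$ at~$F_*$ has scores~$\psi$, up to a
factor and a shift.

For normal location, put all contamination far to the right. The root $\theta$ of the
estimating equation is then positive. Since $\psi'$ and $k^2-\psi^2$ are symmetric and
unimodal, $\int\psi'\,dF_{-\theta}<\Is<\int\psi^2\,dF_{-\theta}$. So the variance exceeds
$1/\Is$ for every $0<\eps<1/2$.

For normal scale, take $k=1$, that is, $\eps\approx0.205$, and put all contamination at zero.
The root is $\sigma\approx0.520$, and evaluation of~\eqref{V1} gives a variance of about
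$2.77$. The variance of~$S$ never exceeds $1/\Is\approx1.47$.
\qed\end{Rem}

\begin{Rem}
The constants $1/4$, $0.3$ and $0.494$ are not claimed to be sharp. We have determined
neither the exact level at which the information bound ceases to be attainable, nor the
value of $V(\eps)$ between that level and~$1/2$. As in Huber's problem, the criterion is
variance alone. The bias of~$T$ is bounded on~$\cP$, but is not optimized.
\qed\end{Rem}

\appendix
\section{Proofs}

Weak convergence refers to~$\Rb$, so $\cP$ is weakly compact. For $f$ of total variation
$|f|_{BV}$ we use the bound
\begin{equation}\label{koksma}
   \Bigl|\int f\,d(F'-F)\Bigr|\le|f|_{BV}\,\|F'-F\|.
\end{equation}
By (G), $\psi$ is Lipschitz and $\psi'$ has bounded variation. The function $m$ is finite and
continuous, because $\Lambda$ is bounded within any fixed distance of~$J$.

Integration by parts gives $\int\psi'f_*=\int\psi^2f_*$. As $\psi'$ and $k^2-\psi^2$ vanish
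on $\R\setminus J$,
\begin{equation}\label{id1}
   (1-\eps)\int\psi'g\,dy=\Is=k^2-(1-\eps)\int(k^2-\psi^2)\,g\,dy\,.
\end{equation}
On~$J$ we have $\kappa\psi g=\bigl((\psi^2-k^2)g\bigr)'$, and $(\psi^2-k^2)g$ vanishes at both
ends of~$J$. Hence
\begin{equation}\label{id2}
   \int\kappa\,\psi\,g\,dy=0\,.
\end{equation}
This identity takes the place of symmetry.

\medskip\noindent\textit{Existence of the minima in Definition~\ref{DefT}}\enskip
The function $\rho$ is continuous in~$\theta$, and
\begin{equation}\label{rho}
   \rho(\theta,F)+\rho(\theta',F)\ge(1-\eps)\|G_\theta-G_{\theta'}\|-\eps\,.
\end{equation}
The right side tends to $1-2\eps$ as $|\theta-\theta'|\to\infty$, so $\theta_*$ exists. It is
Borel, since $\rho(\theta,\cdot)$ is weakly lower semicontinuous.

The integral $\Gamma(t,F):=\int t\psi/(1+t\psi)\,dF$ is concave in~$t$, at most~$1$, and zero
at $t=0$. Restricting $t$ to $|t|\le\lambda/k$, with $\lambda<1$, therefore lowers its supremum
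by at most $1-\lambda$. So the supremum is weakly continuous. It vanishes if
$\int\psi\,dF=0$, and thus $D$ is weakly continuous. Since $|h_s(D)|\le7/3$, the minimum of
$W_s(\cdot,F)$ over $[a,\infty)$ exists, and all minimizers lie in $[a,a+5\sqrt v\,]$.

\medskip\noindent\textit{The distance $D$}\enskip
Until the end of the proof of Theorem~\ref{upper}, fix $\eps$, $v$ and $\Delta_1$ as
in~\eqref{feas}. Constants $c,C>0$ may depend on these and on~$G$. The set
\[
   \cK:=\{F_{-\theta}: F\in\cP,\ 0\le\theta\le\Delta_1+5\sqrt v\,\}
\]
is weakly compact. For $F\in\cK$, the function
\[
   t\longmapsto\partial_t\Gamma(t,F)=\int\frac{\psi}{(1+t\psi)^2}\,dF
\]
is strictly decreasing and changes sign on $(-1/k,1/k)$. Indeed, it tends to $+\infty$ at the
left end, because $F(\psi=k)>0$. If $y_0>-\infty$, it likewise tends to $-\infty$ at the right
end. If $y_0=-\infty$, all contamination of~$F_*$ lies where $\psi=k$, and the value at $t=0$ is
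$\int\psi\,dF\le\int\psi\,dF_*=0$.

A change of sign is a weakly open condition. So there is a weakly compact neighborhood $\cN$
of~$\cK$ on which the zero $t=t(F)$ exists and is continuous. By compactness, $\cN$ contains all
distributions within some positive Kolmogorov distance of~$\cK$. For $F\in\cN$ and $t=t(F)$ put
\[
  w:=\frac1{(1+t\psi)^2}\,,\quad A:=\int\psi'w\,dF,\quad B:=\int\psi^2w\,dF,\quad
  \phi_F:=\frac{\psi}{(1+t\psi)\sqrt B}\,.
\]
On~$\cN$ we have $|t|\le t_0$ for some $t_0<1/k$, and $B\ge c$.

\begin{Lem}\label{LemD}
\begin{enumerate}
\item[i)] For $F\in\cN$: $\int w\,dF\le1$, $\int\phi_F\,dF=D(F)/2$, and $\int\phi_F^2\,dF=1$.
\item[ii)] $D(F')-D(F)=\int\phi_F\,d(F'-F)+o(\|F'-F\|)$, uniformly in $F\in\cK$.
\item[iii)] On any interval on which $F_{-\theta}\in\cN$, the map $\theta\mapsto D(F_{-\theta})$
is Lipschitz. Its derivative is a.e.\ equal to $-A/\sqrt B$, evaluated at~$F_{-\theta}$.
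\end{enumerate}
\end{Lem}

\noindent\textit{Proof}\enskip
Let $\chi=\psi/(1+t\psi)$, so that $1/(1+t\psi)=1-t\chi$ and $B=\int\chi^2dF$. The equation
for~$t$ reads $\int\chi\,dF=tB$. Therefore
\[
   \Gamma(t,F)=t^2B,\qquad D=2t\sqrt B,\qquad \int w\,dF=\int(1-t\chi)^2dF=1-t^2B,
\]
and i) follows.

Now let $F^r$ be a path in~$\cN$, either a segment $F+r(F'-F)$ or a family of shifts $F_{-r}$.
For $f$ a smooth function of~$\psi$, the map $r\mapsto\int f\,dF^r$ is Lipschitz. Its derivative
$\dot F(f)$ equals $\int f\,d(F'-F)$ in the first case. In the second it equals
$-\int f'\,dF^r$, except at the countably many~$r$ for which $F^r$ has an atom at a finite end
of~$J$. Since $\partial_t^2\Gamma$ is continuous and at most $-c$ for $|t|\le t_0$, the functions
$t(F^r)$ and $D(F^r)$ are Lipschitz, and differentiable at all nonexceptional~$r$.

If $t\ne0$, differentiate $D^2=4\Gamma$ and use $\partial_t\Gamma=0$, to get
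$D\dot D=2t\dot F(\chi)$. If $t=0$, differentiate the equation for~$t$, to get
$\dot F(\psi)=2\dot tB$, while $\dot D=2\dot t\sqrt B$. In both cases
\[
   \dot D=\dot F(\phi_{F^r}).
\]
This is iii). The map $F\mapsto\phi_F$ is uniformly continuous from~$\cN$ to the seminorm
$|\cdot|_{BV}$. Integration along the segment and~\eqref{koksma} now yield~ii). \qed

\begin{Lem}\label{LemE}
Let $a<0<b$ with $b-a\le\Delta_1$, and let $F\in\cN$ be within Kolmogorov distance $\delta$ of
both $\cP_a$ and~$\cP_b$. If $0\le\delta\le c$, then
\[
    A^2/B\ge\Is\,e^{m(a,b)}-C\delta\,.
\]
\end{Lem}

\noindent\textit{Proof}\enskip
Put $r=\max\{g_a,g_b\}/g$. As $g_b/g_a$ increases, the maximum is $g_a$ to the left of some point
and $g_b$ to its right. Compare $F$ with~$\cP_a$ on the left and with~$\cP_b$ on the right.
By~\eqref{koksma}, for $f=\psi'w$ and for $f=(k^2-\psi^2)w$, both of which are nonnegative,
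\[
   \int f\,dF\ge(1-\eps)\int f\,r\,g\,dy-C\delta\,.
\]
Together with $\int w\,dF\le1$, this gives $A\ge A_0-C\delta$ and $B\le B_0+C\delta$, where
\[
  A_0:=(1-\eps)\int\psi'\,wr\,g\,dy,\qquad
  B_0:=k^2-(1-\eps)\int(k^2-\psi^2)\,wr\,g\,dy\,.
\]
Here $A_0$ is bounded and, for small~$\delta$, $B_0$ is bounded away from zero. Thus
$A^2/B\ge A_0^2/B_0-C\delta$.

By~\eqref{id1}, Jensen's inequality, and two applications of $\log x\le x-1$,
\begin{align*}
  \log\frac{A_0}{\Is}&\ge\frac{1-\eps}{\Is}\int\psi'\log(wr)\,g\,dy\,,\\
  -\log\frac{B_0}{\Is}&\ge\frac{1-\eps}{\Is}\int(k^2-\psi^2)(wr-1)\,g\,dy
     \ge\frac{1-\eps}{\Is}\int(k^2-\psi^2)\log(wr)\,g\,dy\,.
\end{align*}
Adding twice the first line to the second, we obtain
\[
   \log\frac{A_0^2}{B_0\,\Is}\ge m(a,b)+\frac{1-\eps}{\Is}\int\kappa\,g\log w\;dy\,.
\]
The last integral is nonnegative, by $\log w\ge-2t\psi$ and~\eqref{id2}. \qed

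\medskip\noindent\textit{Proof of Theorem~\ref{upper}}\enskip
Let $T^0$ denote the functional~\eqref{Tdef} with $\theta_*$ replaced by~$0$.

\smallskip\noindent\emph{Step 1: The starting value is negligible.}
Let $F\in\cP$ and $\|F'-F\|\le\delta$, with $\delta$ small. Then $\theta_*=\theta_*(F')$ is
defined and $\rho(\theta_*,F')\le\rho(0,F')\le\delta$. By \eqref{rho} and~\eqref{Deltadef},
$|\theta_*|\le\Delta_1$. Put $a=\min\{0,\theta_*\}$ and $b=\max\{0,\theta_*\}$.

For $a<\theta<b$, the distribution $F'_{-\theta}$ is within $\delta$ of each of $\cK$,
$\cP_{a-\theta}$ and~$\cP_{b-\theta}$. Write $q:=v\Is e^m-1$. Since $h_s'\ge1$ and $A\ge0$,
Lemmas \ref{LemD}\,iii) and~\ref{LemE} give, for almost all such~$\theta$,
\[
  \bigl(\partial_\theta W_s(\theta,F')\bigr)_+
  \le\bigl(1-A\sqrt{v/B}\,\bigr)_+\le\bigl(1-vA^2/B\bigr)_+
  \le\bigl(C\delta-q(a-\theta,b-\theta)\bigr)_+ .
\]
The minima of $W_s(\cdot,F')$ over $[a,\infty)$ and over $[b,\infty)$ differ by at most the
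integral of the left side over $[a,b]$.

Fix $\gamma>0$. By~\eqref{feas} and continuity, $q$ has a positive lower bound on the compact set
$\{(a',b'):a'\le-\gamma,\ b'\ge\gamma,\ b'-a'\le\Delta_1\}$. For small~$\delta$ the integrand
therefore vanishes, except within $\gamma$ of $a$ or~$b$, where it is at most $C\delta$. So the
integral is at most $2C\gamma\delta$. As $\gamma$ was arbitrary,
\begin{equation}\label{step1}
   T(F')-T^0(F')=o(\delta)\quad\text{uniformly.}
\end{equation}
The case $\delta=0$ shows that $T=T^0$ on~$\cP$.

\smallskip\noindent\emph{Step 2: The influence function.}
For $F\in\cP$, let $\Theta_s(F)\subset[0,5\sqrt v\,]$ be the set of minimizers of $W_s(\cdot,F)$
on $[0,\infty)$, and let $\theta_s(F)$ be its smallest element. If $s<s'$, $\theta\in\Theta_s(F)$
and $\theta'\in\Theta_{s'}(F)$, adding the two minimality relations gives
$D(F_{-\theta'})^3\le D(F_{-\theta})^3$. Now $F\ge(1-\eps)G$ implies $A>0$, so $D(F_{-\theta})$
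strictly decreases in~$\theta$ by Lemma~\ref{LemD}\,iii). Hence $\theta\le\theta'$. It follows that
$\theta_s(F)$ is monotone in~$s$, and that $\Theta_s(F)$ is a singleton for all but countably
many~$s$.

Define, with $d=D(F_{-\theta})$,
\[
  \xi_{s,\theta,F}(y):=\sqrt v\;h_s'(d)\,\bigl(\phi_{F_{-\theta}}(y-\theta)-d/2\bigr),\qquad
  \eta_F:=\int_0^1\xi_{s,\theta_s(F),F}\;ds\,.
\]
These functions and their variations are uniformly bounded. By Lemma~\ref{LemD}\,i),
$\int\xi_{s,\theta,F}\,dF=0$ and, with $x=d^2/4\in[0,1]$,
\[
  \int\xi_{s,\theta,F}^2\,dF=v\,(1+sx/2)^2(1-x)
  \le v\,\bigl(1-\tfrac34x^2-\tfrac14x^3\bigr)\le v\,.
\]
Jensen's inequality gives~\eqref{etabound}. Moreover, $(\theta,F)\mapsto\xi_{s,\theta,F}$ is
continuous for $|\cdot|_{BV}$. Indeed, its derivative in~$y$ is a multiple of
$(\psi'w)(y-\theta)$, the multiple and $t$ are continuous, and translation is continuous in
$L_1(dy)$.

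\smallskip\noindent\emph{Step 3: Uniform differentiability.}
By~\eqref{step1} it suffices to prove~\eqref{frechet} for~$T^0$. Take sequences $F^j\in\cP$
and $\tilde F^j$ with $0<\delta_j:=\|\tilde F^j-F^j\|\to0$. By compactness we may assume that both
converge weakly to some $F\in\cP$.

Fix $s$ such that $\Theta_s(F)$ is a singleton. Let $\theta_j=\theta_s(F^j)$, and let
$\tilde\theta_j$ minimize $W_s(\cdot,\tilde F^j)$ on $[0,\infty)$. By joint continuity of~$W_s$,
both tend to $\theta_s(F)$. Minimality gives
\[
  W_s(\tilde\theta_j,\tilde F^j)-W_s(\tilde\theta_j,F^j)
  \le W_s(\tilde\theta_j,\tilde F^j)-W_s(\theta_j,F^j)
  \le W_s(\theta_j,\tilde F^j)-W_s(\theta_j,F^j).
\]
By Lemma~\ref{LemD}\,ii), \eqref{koksma} and the continuity of~$\xi$, both outer terms equal
\[
   \int\xi_{s,\theta_j,F^j}\,d(\tilde F^j-F^j)+o(\delta_j).
\]
This is the envelope argument of \citet{Da67}. The same inequalities bound the remainder by
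$C\delta_j$ for all $s\in[0,1]$. Dominated convergence in~$s$ then yields
$T^0(\tilde F^j)-T^0(F^j)=\int\eta_{F^j}\,d\tilde F^j+o(\delta_j)$, which proves~\eqref{frechet}.

Finally, $\Pr_F(\sqrt n\,\|\hat F_n-F\|>x)\le2e^{-2x^2}$ for all $F$ and~$n$ \citep{Ma90}. Hence
\[
   \sqrt n\,\bigl(T(\hat F_n)-T(F)\bigr)-n^{-1/2}\sum_{i=1}^n\eta_F(Y_i)\longrightarrow0
\]
in probability, uniformly on~$\cP$. The central limit theorem holds uniformly for uniformly bounded
summands. Since $x\mapsto\min\{M,x^2\}$ is bounded and Lipschitz, \eqref{risk} is at most~$v$. \qed

\medskip\noindent\textit{Proof of Theorem~\ref{lower}}\enskip
Let $d_H(F,F')=\bigl(\int(\sqrt{dF}-\sqrt{dF'})^2\bigr)^{1/2}$ and
$\mathcal M=\bigcup_\theta\cP_\theta$. Suppose that \eqref{risk} is less than $u<\infty$. We show
that if $F$ and~$F_\theta$ are joined in~$\mathcal M$ by a path of $d_H$-length~$L$, then
\begin{equation}\label{length}
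   |\theta|\le2L\sqrt u\,.
\end{equation}

By a diagonal argument there are $M_n\to\infty$ and centers $c_n(F)$ such that, for large~$n$,
\[
   \E_F\min\{M_n,\;n(T_n-c_n(F))^2\}\le u\,,\qquad F\in\mathcal M\,.
\]
Choosing the center at one member of~$\cP$ in each orbit, we may assume
$c_n(F_\theta)=c_n(F)+\theta$. Let $Z_{n,F}$ be $\sqrt n\,(T_n-c_n(F))$ clipped at $\pm\sqrt{M_n}$,
and put $\mu_n(F):=c_n(F)+n^{-1/2}\E_FZ_{n,F}$. Then $\mu_n(F_\theta)=\mu_n(F)+\theta$ as well.

Fix $0<\gamma<1$, and let $P_n,P_n'\in\mathcal M$ satisfy $d_H(P_n,P_n')\le\gamma/\sqrt n$. Their
$n$-fold products have Hellinger distance, and thus total variation distance, at most~$\gamma$.
Under either sequence, $\sqrt n\,T_n$ is tight about its own center. Therefore
$\sqrt n\,(c_n(P_n')-c_n(P_n))$ is bounded.

Along subsequences, the laws of $\sqrt n\,(T_n-c_n(P_n))$ under $P_n$ and~$P_n'$ then converge to
laws $Q$ and~$Q'$ with variances at most~$u$. By lower semicontinuity, $d_H(Q,Q')\le\gamma$. The
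clipped variables have second moments at most~$u$ and so are uniformly integrable. Hence
$\sqrt n\,(\mu_n(P_n')-\mu_n(P_n))$ tends to the difference $e$ of the means of $Q'$ and~$Q$. With
$z_0$ the midpoint of the two means, Cauchy--Schwarz gives, as in \citet{Pi79},
\[
   |e|=\Bigl|\int(z-z_0)\,d(Q'-Q)\Bigr|\le2\gamma\sqrt{u+e^2/4}\,.
\]
Thus, for any such sequences,
\[
   \limsup_n\sqrt n\,|\mu_n(P_n')-\mu_n(P_n)|\le2\gamma\sqrt{u/(1-\gamma^2)}\,.
\]
Cut the path into $\lceil L\sqrt n/\gamma\rceil$ pieces of equal length, and apply this to the piece
with the largest absolute increment of~$\mu_n$. The increments sum to~$\theta$, so
$|\theta|\le2L\sqrt{u/(1-\gamma^2)}$. Letting $\gamma\to0$ proves~\eqref{length}.

The shifts of~$F_*$ form a path of length $L=|\theta|\sqrt{\Is}/2$. This gives $u\ge1/\Is$, and it
uses only the orbit of~$F_*$.

For the second bound, let $0<d\le\Delta$ be finite. As $g_{-d}$ and~$g$ cross once,
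\[
   (1-\eps)\int\max\{g_{-d},g\}\,dy=(1-\eps)(1+\|G_d-G\|)\le1\,.
\]
So there is a probability density $f\ge(1-\eps)\max\{g_{-d},g\}$. Both $f$ and its shift $f_d$
dominate $(1-\eps)g$. The angle $\alpha$ between $\sqrt f$ and $\sqrt{f_d}$ in $L_2(dy)$ is therefore
at most $\arccos(1-\eps)$. The arc
\[
   \frac{\sin((1-s)\alpha)}{\sin\alpha}\,\sqrt f+\frac{\sin(s\alpha)}{\sin\alpha}\,\sqrt{f_d}\,,
   \qquad0\le s\le1,
\]
lies on the unit sphere and has length~$\alpha$. Its coefficients are nonnegative with sum at least
one, so its squares are densities in~$\cP$. Now \eqref{length} gives
$d\le2\sqrt u\,\arccos(1-\eps)$. \qed

\medskip\noindent\textit{Proof of Theorem~\ref{minimax}}\enskip
Part iii) follows from Theorems \ref{upper} and~\ref{lower}. For $\eps<1/2$,
\begin{equation}\label{Ilow}
   \Is\ge\Bigl(\int|f_*'|\,dy\Bigr)^2=4(1-\eps)^2(\max g)^2\ge(\max g)^2,
\end{equation}
while $\Delta\to\infty$ as $\eps\uparrow1/2$. So ii) follows from Theorem~\ref{lower}.

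For i), we may assume that the mode of~$g$ is~$0$. Choose $\gamma>0$ such that
$|\Lambda|\le k(1/4)/2$ on $[-2\gamma,2\gamma]$. On this interval, $\kappa g/k^2$ lies between two
positive constants, uniformly in $\eps\le1/4$. Let $a<0<b$ with $d=b-a\le\gamma/2$, and put
$r=\max\{g_a,g_b\}/g$.

By unimodality, $\log r\ge0$ outside $[a,b]$, and on $[a,b]$ we have $\log r\ge-Cd$. If $b\ge d/2$,
then $\log r\ge\Lambda(\gamma/2)\,d/2$ on $[\gamma,2\gamma]$. Otherwise $a\le-d/2$, and
$\log r\ge|\Lambda(-\gamma/2)|\,d/2$ on $[-2\gamma,-\gamma]$. Hence
\[
   k^{-2}\int\kappa\,g\log r\,dy\ge cd-Cd^2,
\]
with constants depending only on~$G$. So $m(a,b)>0$ for $d\le d_0$, where $d_0>0$ does not depend on
$\eps\le1/4$. Choose $\eps_0\le1/4$ with $\Delta(\eps_0)<d_0$. \qed

\medskip\noindent\textit{Proof of Theorems \ref{scale} and~\ref{location}}\enskip
For location, $\Lambda=y$. For scale, $\Lambda=z-1$ with $z=e^{2y}$. In both models $\log(g_a/g)$ is
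an affine function of~$\Lambda$. So $\log r$, with $r$ as above, is a convex function of~$\Lambda$,
with one kink at the point where $g_a=g_b$.

For probability densities $p,\tilde p$ under which $\Lambda$ has mean zero, write $p\prec\tilde p$ if
$\tilde p\le p$ on some bounded interval and $\tilde p\ge p$ outside it. Then
\begin{equation}\label{cut}
   \int p\log r\,dy\le\int\tilde p\log r\,dy\,.
\end{equation}
To see this, subtract from $\log r$ the affine function of~$\Lambda$ which agrees with it at the ends
of the interval; the difference times $\tilde p-p$ is nonnegative. This is the cut criterion of
\citet{KN63}. The inequality is strict if $\tilde p<p$ on the interval and the kink lies in its
interior.

Let $u_d$ be the uniform density on the interval $[\ell,\ell+d]$ determined by $g(\ell)=g(\ell+d)$.
Then $\int\Lambda u_d\,dy=0$, and these intervals increase with~$d$. For $a<0<b$ and $d=b-a$, the kink
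is at $\ell+b\in(\ell,\ell+d)$, and
\[
  \int_\ell^{\ell+d}\log\max\{g_a,g_b\}\,dy
  =\int_{\ell-a}^{\ell+d}\log g\,dy+\int_\ell^{\ell-a}\log g\,dy\,.
\]
That is, $\int u_d\log r\,dy=0$. By the strict form of~\eqref{cut},
\begin{equation}\label{unif}
   \int u_{d_1}\log r\,dy>0\qquad\text{for all } d_1>b-a\,.
\end{equation}

Let $p_k$ be the probability density proportional to $\kappa g$, and display the dependence of
$\kappa$ and~$J$ on~$k$. By~\eqref{id2}, $\int\Lambda p_k\,dy=0$. For $k>k_1$, the ratio
$p_k/p_{k_1}$ on $J_{k_1}$ is proportional to $1+(k^2-k_1^2)/\kappa_{k_1}$. In both models,
$\kappa_{k_1}$ is a concave function of~$\Lambda$ on~$J_{k_1}$. So $\{p_k<p_{k_1}\}$ is a subinterval
of~$J_{k_1}$, and $p_{k_1}\prec p_k$ if $J_{k_1}$ is bounded.

Let $\bar\eps$ be $0.3$ for location and $1/4$ for scale. It now suffices to find $k_1$ and~$d_1$
such that $J_{k_1}$ is bounded and
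\begin{equation}\label{check}
   k_1<k(\bar\eps),\qquad d_1>\Delta(\bar\eps),\qquad u_{d_1}\prec p_{k_1}\,.
\end{equation}
Indeed, for $\eps\le\bar\eps$ and any $\Delta_1\in(\Delta(\bar\eps),d_1)$, \eqref{cut}
and~\eqref{unif} then give $m(a,b)>0$ whenever $a<0<b$ and $b-a\le\Delta_1$.

\smallskip\noindent\emph{Location.}
Take $k_1=0.68$ and $d_1=1.14$. The left side of~\eqref{keq} at~$k_1$ exceeds $1.434>1/0.7$, and
$\|G_{d_1}-G\|=2\Phi(0.57)-1>0.431>3/7$. Finally,
\[
  \max p_{k_1}=\frac{(2+k_1^2)\,\varphi(0)}{(1+k_1^2)(2\Phi(k_1)-1)+2k_1\varphi(k_1)}
  <0.85<\frac1{d_1}\,.
\]
This proves~\eqref{check}.

\smallskip\noindent\emph{Scale.}
With $R=e^{2d}$, the support of~$u_d$ is $z_-\le z\le z_+$, where $z_-=\log R/(R-1)$ and $z_+=Rz_-$.
Moreover,
\begin{equation}\label{tv}
   \|G_d-G\|=2\Phi(\sqrt{z_+})-2\Phi(\sqrt{z_-})\,.
\end{equation}
Take $k_1=0.886$ and $e^{2d_1}=4.21$. Then $J_{k_1}$ is $0.114<z<1.886$. To four decimals, the left
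side of~\eqref{keq} is
\[
   0.5660+(0.2545+0.4267)/0.886=1.3348>4/3\,.
\]
Also $z_-=0.4478$ and $z_+=1.8853$, and \eqref{tv} equals $2\,(0.91513-0.74831)=0.3336>1/3$. This
gives the first two conditions in~\eqref{check}, and shows that the support of~$u_{d_1}$ lies
in~$J_{k_1}$. There, $\kappa_{k_1}=4z+k_1^2-(z-1)^2\le7.544$, so that
\[
  \frac{d}{dz}\log(\kappa_{k_1}g)=\frac{6-2z}{\kappa_{k_1}}-\frac{z-1}{2z}
  \ge\frac{2.228}{7.544}-\frac{0.886}{3.772}>0\,.
\]
Thus $p_{k_1}$ increases on the support of~$u_{d_1}$. The set $\{p_{k_1}<u_{d_1}\}$ is therefore an
interval, which is the third condition.

It remains to treat $0.494\le\eps<1/2$ in the scale model. For $d=\log100$, \eqref{tv} is less than
$0.974<0.494/0.506$, so $\Delta>\log100$. Since $\arccos(1-\eps)<\pi/3$, Theorem~\ref{lower} gives
$V(\eps)>4.8$. By~\eqref{Ilow}, $1/\Is\le(2\varphi(1))^{-2}<4.3$. \qed

\end{document}
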